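# Learning with Unmatched Asynchronous Labels

Claude

*Autonomous unpublished manuscript*

In a stream with asynchronous labels, one half of each item (its feature or its label) is seen at once and the other half comes late. For i.i.d. delays with mean $\bar d$, Qian, Zhang, Zhao and Zhou obtain regret $O(\sqrt{(\bar d+\log T)T})$, provided that each late half carries the index of its item. Ordinary delayed gradient descent needs no index, so one may hope to remove this requirement. We study the cost of removing it, for obliviously chosen data and i.i.d. delays from a known law.

For Poisson delays and large $T$, every learner has worst-case regret $e^{\Omega(\sqrt{\bar d})}\sqrt T$, even with one binary feature and binary labels. This exponent is tight. For every delay law with finite standard deviation $\sigma$, we achieve regret $O(\sqrt{(\bar d+e^{O(\sigma)})T})$ for convex, Lipschitz and smooth losses on a bounded domain. For every law supported on $\{0,\dots,n-1\}$, a smoothness radius of the law determines the optimal exponent up to a factor $O(\log^3 n)$. Uniform delays cost only a polynomial factor.

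Additional Key Words and Phrases: Data streams, Asynchronous data, Delayed feedback, Minimax lower bounds

## 1 INTRODUCTION

The feature and the label of a data item often reach a learner through different channels. Qian et al. [15] formalized this as *learning with asynchronous labels*. Their algorithm, LACH, pairs each late half with the half that came first, and uses unpaired halves to build hints. For i.i.d. delays, its regret bound depends on the delay law only through the mean.

The pairing step requires a late half to say which item it belongs to. A sensor alarm or an anonymous complaint may carry no such information. In classical delayed online learning this does little harm, because gradient descent can apply each gradient on arrival without knowing its origin [16]. In the asynchronous model, a late label yields a gradient only after it has been joined to a feature.

We ask whether the guarantee of [15] can be extended to streams in which the index is shortened or absent. The answer depends on the fluctuations of the delay, and the cost can be exponential in their size. Our results assume oblivious data and a known i.i.d. delay law.

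(1) **An exponential lower bound.** Without indices, the minimax regret for large $T$ is at least $\sqrt T$ times an exponential in a smoothness radius of the delay law. For Poisson delays this radius is at least the standard deviation $\sigma=\sqrt{\bar d}$. The bound covers all learners, so no choice of hints avoids it.

(2) **An algorithm with the same exponent.** For every law of finite variance, we construct a signed matching of the two halves that is correct in expectation. Under the loss assumptions of [15], imposed on all feature–label pairs, it gives regret $O(\sqrt{(\bar d+e^{O(\sigma)})T})$. If late halves carry their index modulo $M$, the cost under Poisson delays is polynomial exactly when $M=\Omega(\sigma/\log\sigma)$.

(3) **All bounded laws.** For every law on $\{0,\dots,n-1\}$, a second matching attains the exponent of the lower bound up to a factor $O(\log^3n)$. For uniform delays, which are used in the synthetic experiments of [15], its cost is polynomial.

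Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the algorithms, Section 5 states the results and Section 6 proves them. Section 7 concludes.

## 2 RELATED WORK

We know of no earlier regret bounds for arbitrary sequences whose features and labels are separated by unindexed random delays.

**Delayed and Anonymous Feedback.** Weinberger and Ordentlich [19] determined the cost of a fixed delay. Joulani et al. [10] treated random delays, Quanrud and Khashabi [16] treated adversarial ones, and Ryabchenko et al. [17] give a recent general reduction. In all of these works, each piece of feedback is usable once it arrives. Bandits with anonymous aggregated feedback [3, 14] do face an attribution problem. There the learner can repeat an action until attribution hardly matters, and the cost is polynomial in the delay. Our learner cannot do this, because it does not control the features.

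**Broken Samples.** Inference from unpaired observations has been studied for i.i.d. pairs [1, 5] and for linear models [13]. Lahiri and Larsen [11] correct linkage bias in regression by using linkage probabilities. A linear correction in our setting amounts to deconvolution, whose difficulty is known to grow with the smoothness of the noise [8]. Han and Niles-Weed [9] compare randomly permuted samples with i.i.d. mixtures.

**Techniques.** Our lower bound uses moment-matching priors, a classical device [12]. The new step is Lemma 5, which shows that the cancellation survives when the learner also sees the arrivals of all the other items. The regret analysis uses mini-batching [6] and a comparison with lagged iterates, as in optimization with dependent samples [7]. Section 6.6 adapts a standard argument of additive combinatorics, in which slow mixing yields a large Fourier coefficient [18].

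## 3 PROBLEM FORMULATION

Before the game, an adversary fixes items $(x_t,y_t)\in\mathcal X\times\mathcal Y$ for $t\le T$, and decides which half of each item is instant. The other half arrives at time $a_t=t+d_t$. The delays $d_t$ are i.i.d. with law $p$ on $\{0,1,\dots\}$, distribution function $F$, mean $\bar d$ and standard deviation $\sigma$. The learner may randomize, and it knows $p$, $T$ and an integer $M\ge1$. In round $t$:

1. The learner sees the instant half of item $t$ and outputs $w_t\in\mathcal W$. It suffers the loss $\ell_t(w_t)=\ell(w_t;x_t,y_t)$, which it does not observe.
2. The learner receives the late halves of all items $s$ with $a_s=t$, as an unordered multiset. Each shows whether it is a feature or a label, and carries the tag $s\bmod M$.

The protocol of [15] corresponds to $M\ge T$. Our main case is $M=1$, where there is no index. The regret is
$$R_T=\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T\ell_t(w).$$
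The *peers* of $t$ form the set $I_t\ni t$ of items with the same tag and the same arrival order as $t$.

The *binary problem* has $x,y\in\{\pm1\}$, $\mathcal W=[-1,1]$ and $\ell(w;x,y)=1-wxy$. We write $\mathcal V_T(p,M)$ for its minimax expected regret. The letters $c$ and $C$ denote positive universal constants.

## 4 PROPOSED METHOD

For $s\in I_t$, let $g_{t,s}(w)$ be the loss gradient on the pair formed by the instant half of $t$ and the late half of $s$. We estimate $\nabla\ell_t(w)=g_{t,t}(w)$ by
$$\widehat g_t(w)=\sum_{s\in I_t}A_{t,s}\,g_{t,s}(w).$$
The weights may be negative, and they will satisfy $\mathbb E A_{t,s}=\mathbb 1\{s=t\}$. The weight of a late half will be computable from its arrival time and the arrival counts. The learner can therefore evaluate the sum without knowing which half came from which item.

### 4.1 Quantile Weights

Take $u\in[1/4,3/4]$ that is not a value of $F$. Lemma 1 specifies the choice. Define $j_0$ and $v\in(0,1)$ by $u=F(j_0-1)+v\,p(j_0)$, and put
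$$\varphi(i)=u-\mathbb 1\{i<0\}-v\,\mathbb 1\{i=0\},\qquad m_j=\mathbb E\,\varphi(d_1-j_0-j).$$
Then $m_0=0$, while $m_j<0$ for $j>0$ and $m_j>0$ for $j<0$. With $\tau_t=t+j_0$, set
$$A_{t,s}=\frac{\mathbb 1\{a_s=\tau_t\}\prod_{r\in I_t\setminus\{s\}}\varphi(a_r-\tau_t)}{p(j_0)\prod_{r\in I_t\setminus\{t\}}m_{t-r}}.\tag{1}$$
If $s\ne t$, the numerator contains the independent factor $\varphi(a_t-\tau_t)$, which has mean zero. Thus every wrong pairing vanishes in expectation.

These weights are known at the end of round $\tau_t$. Peers $r>\tau_t$ contribute $u$ to both products and cancel. Among the other peers, suppose that $N_-$ arrived before $\tau_t$, $N_0\ge1$ arrive at $\tau_t$, and $N_+$ are still pending. Each of the $N_0$ arrivals then has numerator $(u-1)^{N_-}(u-v)^{N_0-1}u^{N_+}$, where $0^0=1$.

### 4.2 Fourier Weights

Suppose that $p$ is supported on $\{0,\dots,n-1\}$ with $n\ge3$, and let $\widehat p(\omega)=\mathbb Ee^{\mathrm i\omega d_1}$. Define
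$$\gamma(\omega)=\inf\Big\{\sum_{i=1}^l\log\frac n{|\widehat p(\omega_i)|}\ :\ l\ge1,\ \sum_{i=1}^l\omega_i\equiv\omega \pmod{2\pi}\Big\},\qquad\Gamma=\sup_\omega\gamma(\omega).$$
Since $|\widehat p(\omega)|\ge1/2$ for $|\omega|\le1/n$, we have $\log n\le\Gamma<\infty$.

Let $j_1$ be a mode of $p$. For each $t$, put $\tau=t+j_1$ and make the following choices with fresh randomness. Draw $\omega$ uniformly from $\{2\pi i/n:0\le i<n\}$. Take a decomposition $\omega_1,\dots,\omega_l$ of $\omega$ with cost at most $2\Gamma$. Draw $z_1,\dots,z_l$ independently and uniformly from the complex unit circle. With $\vartheta=1/(4ln)$, let
$$f(a)=\vartheta\,\mathbb 1\{|a-\tau|<n\}\sum_{i=1}^lz_ie^{\mathrm i\omega_i(a-t)},\qquad\bar f(r)=\sum_jp(j)f(r+j),$$
$$A_{t,s}=\operatorname{Re}\left[\frac{\overline{z_1\cdots z_l}}{(-\vartheta)^l\,l!\,p(j_1)\prod_i\widehat p(\omega_i)}\cdot\frac{\mathbb 1\{a_s=\tau\}\prod_{r\in I_t\setminus\{s\}}(1+f(a_r))}{\prod_{r\in I_t}(1+\bar f(r))}\right].\tag{2}$$
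These weights can be computed from the arrival counts before round $t+2n$.

### 4.3 Updating the Model

**Algorithm 1.** The inputs are a family of weights, a block length $b$ and a step size $\eta$. Let $B_k=\{(k-1)b+1,\dots,kb\}$ and fix $\bar w_1=\bar w_2=\bar w_3\in\mathcal W$. Play $\bar w_k$ throughout $B_k$, and update by
$$\widehat G_k=\sum_{t\in B_k}\widehat g_t(\bar w_k),\qquad\bar w_{k+3}=\Pi_{\mathcal W}\big[\bar w_{k+2}-\eta\widehat G_k\big].$$

We take $b\ge j_0$ for the weights (1) and $b=2n$ for the weights (2). In both cases $\widehat G_k$ is known by the end of block $k+1$. Hence $\bar w_k$ is determined by the end of block $k-2$.

## 5 THEORETICAL RESULT

The upper bounds use the assumptions of [15], required for all pairs in $\mathcal X\times\mathcal Y$. The binary problem satisfies them with $D=2$, $G=1$ and $L=0$.

**Assumption 1.** $\mathcal W$ is a closed convex subset of a Euclidean space, with diameter at most $D$.

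**Assumption 2.** $\|\nabla\ell(w;x,y)\|\le G$ for all $w,x,y$.

**Assumption 3.** Each $\ell(\cdot\,;x,y)$ is convex and has an $L$-Lipschitz gradient.

We first state the lower bound. For an integer $q\ge1$, write $\Delta_qp(i)=p(i-q)-p(i)$ for $i\in\mathbb Z$.

**Definition 1** (Smoothness Radius)**.** Let
$$\rho_q(p)=\inf_{j\ge1}\left(\frac{j!}{\|\Delta_q^jp\|_1}\right)^{1/j},\qquad\rho^*(p)=\sup_{q\ge1}\rho_q(p).$$

This is a discrete analogue of a radius of analyticity. Since $\|\Delta_q^jp\|_1\le2^j$, it is always at least $1/2$.

**Theorem 1.** *Let $q$ be a positive multiple of $M$, let $0<\rho\le\rho_q(p)$, and let $T\ge q\rho$. Then*
$$\mathcal V_T(p,M)\ge\min\Big\{\frac T\rho,\ \frac{2^{\rho/32}}{32}\sqrt T\Big\}.$$
*The bound holds when all features come first, and also when all labels come first.*

**Proof Sketch.** In a group of about $\rho/32$ items with alternating features, we give one item a different label from the rest. The parity of its position determines which predictor is better. We show that this parity has an exponentially small effect on the arrivals. □

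For the upper bound we must control the weights (1). Let $\bar\varphi(i)=|\varphi(i)|$ for $i\ne0$ and $\bar\varphi(0)=2$, so that $1/4\le\bar\varphi\le2$. Since $N_0|u-v|^{N_0-1}\le2^{N_0}$,
$$\sum_s|A_{t,s}|\le W_t:=\frac{\prod_{r\in I_t}\bar\varphi(a_r-\tau_t)}{p(j_0)\prod_{r\in I_t\setminus\{t\}}|m_{t-r}|}.$$

**Lemma 1.** *Suppose $\sigma<\infty$. There is a choice of $u$, depending only on $p$, such that $\mathbb EW_t^2\le K^2$ for all $t$. Here $K=C_1(1+\sigma)e^{C_1\sigma/M}$ and $C_1\ge1$ is universal.*

**Theorem 2.** *Suppose $\sigma<\infty$ and Assumptions 1–3 hold. Run Algorithm 1 with the weights (1), $b=j_0+\lceil2^{30}K^4(1+\sigma)^3\rceil$ and $\eta=D/((G+LD)\sqrt{bT})$. For every fixed sequence of items and arrival orders,*
$$\mathbb E[R_T]\le C(G+LD)D\sqrt{\big(\bar d+(1+\sigma)^7e^{C\sigma/M}\big)T}.$$

The two theorems give the same exponent, up to constants, for several standard latency models.

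**Corollary 3.** *For each law below, the stated bounds hold for all sufficiently large $T$.*

*(a) If $p$ is Poisson with mean $\bar d=\sigma^2\ge2$, then*
$$c\,e^{c\sigma/M}\le\mathcal V_T(p,M)/\sqrt T\le C\sigma^{7/2}e^{C\sigma/M}.$$

*(b) If the delay is a nonnegative integer constant plus a Poisson variable of variance $\sigma^2\ge1$, then*
$$c\sqrt{\bar d+e^{c\sigma}}\le\mathcal V_T(p,1)/\sqrt T\le C\sqrt{\bar d+e^{C\sigma}}.$$

*(c) Let $\nu$ be a fixed delay law with finite variance and two adjacent atoms. If the delay is a sum of $h$ independent draws from $\nu$, then $\mathcal V_T(p,1)/\sqrt T=e^{\Theta(\sqrt h)}$ as $h\to\infty$, with constants depending on $\nu$.*

**Remark 1.** With indices, Poisson delays cost a factor $O(\sqrt{\bar d+\log T})$ [15]. Without them the factor is $e^{\Theta(\sqrt{\bar d})}$. By (a), it is polynomial in $\bar d$ exactly when $M=\Omega(\sigma/\log\sigma)$. Linear deconvolution would divide by $\widehat p(\pi)=e^{-2\bar d}$. The weights (1) do better because they use the fact that each item emits exactly one late half.

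A large variance alone does not make the problem exponentially hard. For bounded delays, the smoothness radius is the only obstruction, up to logarithmic factors in the exponent.

**Theorem 4.** *Let $p$ be supported on $\{0,\dots,n-1\}$ with $n\ge3$. Under Assumptions 1–3, Algorithm 1 with the weights (2) and a suitable step size has $\mathbb E[R_T]\le6GDe^{13\Gamma}\sqrt T$. Moreover, $\Gamma\le C\rho^*(p)\log^3n$. Consequently, for all sufficiently large $T$,*
$$c\,e^{c\rho^*(p)}\le\mathcal V_T(p,1)/\sqrt T\le e^{C\rho^*(p)\log^3n}.$$
*If $p$ is uniform on an interval, then $\Gamma\le2\log(2n^2)$, so the regret is at most $n^{O(1)}GD\sqrt T$.*

## 6 PROOF

### 6.1 Preliminary

For a sequence $(f_s)$, denote its divided differences by
$$f[i,j]=\frac1{(j-i)!}\sum_{s=i}^j(-1)^{j-s}\binom{j-i}{s-i}f_s.$$

**Lemma 2** (Leibniz Rule [4])**.** *For real sequences $f$ and $g$, $(fg)[0,j]=\sum_{i=0}^jf[0,i]\,g[i,j]$.*

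**Lemma 3** (Efron–Stein Inequality [2])**.** *Let $X$ be a square-integrable vector-valued function of independent variables. Let $X^{(r)}$ be obtained by resampling the $r$-th variable. Then $\mathbb E\|X-\mathbb EX\|^2\le\frac12\sum_r\mathbb E\|X-X^{(r)}\|^2$.*

**Lemma 4.** *For every $w\in\mathcal W$, with sums over the complete blocks, Algorithm 1 satisfies*
$$\sum_k\langle\widehat G_k,\bar w_k-w\rangle\le\frac{D^2}{2\eta}+\frac{5\eta}2\sum_k\|\widehat G_k\|^2.$$

*Proof.* The usual projected gradient bound gives $\sum_k\langle\widehat G_k,\bar w_{k+2}-w\rangle\le D^2/(2\eta)+\frac\eta2\sum_k\|\widehat G_k\|^2$. Also $\|\bar w_k-\bar w_{k+2}\|\le\eta(\|\widehat G_{k-1}\|+\|\widehat G_{k-2}\|)$, where $\widehat G_0=\widehat G_{-1}=0$. Combine the two using $2ab\le a^2+b^2$. □

An incomplete last block adds at most $GD\min\{b,T\}\le GD\sqrt{bT}$ to the regret.

### 6.2 Proof of Theorem 1

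The binary loss is symmetric in $x$ and $y$, so we may assume that features come first. If $\rho<32$, independent uniform labels give expected regret at least $\sqrt{T/3}$, which suffices. Otherwise let $k$ be the largest odd integer with $k\le\rho/32$. Then $(2k/\rho)^k\le16^{-k}$.

A *group* consists of the $k+1$ items at times $t_0+sq$, for $0\le s\le k$. Its *record* is the multiset of its pairs (arrival time, label). Put $\pi_s=2^{-k}\binom ks$.

**Lemma 5.** *Fix $y\in\{\pm1\}$. Let $Q^{s,y}$ be the law of the record when item $s$ has label $y$ and all other items have label $-y$. Then*
$$\Big\|\sum_{s=0}^k(-1)^s\pi_sQ^{s,y}\Big\|_1\le k!\,\rho^{-k}.$$

*Proof.* Summable signed measures on finite multisets form a commutative algebra, whose product is the bilinear extension of multiset addition. The $\ell_1$ norm is submultiplicative on this algebra.

Let $\alpha_s$ and $\alpha'_s$ be the laws of the one-element record of item $s$ with label $-y$ and $y$, respectively. By independence, $Q^{s,y}=\alpha'_s\prod_{r\ne s}\alpha_r$. By Definition 1, $\alpha[i,j]$ and $\alpha'[i,j]$ have norm at most $\rho^{-(j-i)}$. Define
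$$H_j=\frac1{j!}\sum_{s=0}^j(-1)^{j-s}\binom js\alpha'_s\prod_{r\le j,\ r\ne s}\alpha_r.$$
We claim that
$$H_j=\alpha_0\cdots\alpha_{j-1}\,\alpha'[0,j]-\sum_{i<j}H_i\,\alpha_{i+1}\cdots\alpha_{j-1}\,\alpha[i,j].\tag{3}$$
This is a polynomial identity, so it suffices to verify it for nonzero real numbers. For those, $H_j=\alpha_0\cdots\alpha_j\,(\alpha'/\alpha)[0,j]$. Applying Lemma 2 to $\alpha'=(\alpha'/\alpha)\cdot\alpha$ and multiplying by $\alpha_0\cdots\alpha_{j-1}$ gives (3).

Taking norms in (3) yields $\rho^j\|H_j\|_1\le1+\sum_{i<j}\rho^i\|H_i\|_1$. By induction, $\|H_j\|_1\le(2/\rho)^j$. The sum in the lemma equals $\pm k!\,2^{-k}H_k$. □

**Early arrivals are rare.** Since $p$ vanishes on the negative integers,
$$p(a)=(-1)^k\sum_{i\ge0}\binom{i+k-1}{k-1}(\Delta_q^kp)(a-iq).$$
For $a<kq$, only the terms with $i<k$ contribute. Hence
$$\mathbb P(d_1<kq)\le\binom{2k-1}kk!\,\rho^{-k}\le(2k/\rho)^k\le16^{-k}.\tag{4}$$

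**The instance.** Cut time into stretches of $(k+1)q$ rounds, and split each complete stretch into $q$ groups. This gives $N\ge T/(2k+2)$ groups. Leftover rounds get feature $1$ and independent uniform labels. Within a group, item $s$ has feature $x_s=(-1)^s$.

Draw a uniform sign $\theta$ and put $\delta=\min\{1/2,\,4^k/(8\sqrt N)\}$. Each group is independently *marked* with probability $\delta$.

- An unmarked group has independent uniform labels.
- A marked group draws a position $S\sim\pi$. Item $S$ gets label $\theta(-1)^S$, and all other items get the opposite label.

Call $wxy$ the gain. Since $k$ is odd, $\sum_sx_s=0$, so a marked group has $\sum_sx_sy_s=2\theta$. The comparator $w=\theta$ therefore has expected gain $2\delta N$. Since $\mathbb E(-1)^S=0$, we also have
$$\mathbb E[x_sy_s\mid\theta,\text{ marked}]=2\theta\pi_s.\tag{5}$$

**The records hide $\theta$.** Given $\theta$, the record of a group has law $P_\theta=(1-\delta)P_0+\delta Q_\theta$, where $P_0$ and $Q_\theta$ are the unmarked and marked laws. We have
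$$Q_+-Q_-=\sum_s(-1)^s\pi_s(Q^{s,+}-Q^{s,-}),$$
so Lemma 5 gives $\|Q_+-Q_-\|_1\le2k!\,\rho^{-k}$. Every label pattern has probability $2^{-k-1}$ in an unmarked group, so $Q_\pm\le2^{k+1}P_0$ pointwise. Bounding the KL divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(P_+\|P_-)\le2\delta^2\sum\frac{(Q_+-Q_-)^2}{P_0}\le8\delta^2\,2^kk!\,\rho^{-k}\le8\delta^216^{-k}.$$
By Pinsker's inequality, the two joint laws of all $N$ records are within total variation distance $2\delta\sqrt N\,4^{-k}\le1/4$.

**The learner's gain.** All items in a group have the same tag. The learner's observations are therefore determined by the records and by leftover data that are independent of $\theta$. In leftover rounds and unmarked groups, the current label is uniform and independent of the prediction, so the expected gain is zero.

Now condition on a given group being marked. Let $\widetilde w_s$ be the prediction the learner would make on its item $s$ if no label from this group had arrived. On impossible histories, define the learner arbitrarily. Given $\theta$, these predictions are independent of the group's labels. By (5) and the total variation bound, their expected gain is
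$$2\,\mathbb E\Big[\theta\sum_s\pi_s\widetilde w_s\Big]\le\frac12.$$
The actual predictions equal $\widetilde w_s$ unless some delay in the group is less than $kq$. By (4), this event adds at most $2(k+1)^216^{-k}\le1/2$ to the expected gain.

The learner thus gains at most $\delta N$ in expectation. Its expected regret is at least
$$\delta N\ge\min\Big\{\frac T{4(k+1)},\ \frac{2^k}8\sqrt T\Big\},$$
where we used $2^k\ge\sqrt{2k+2}$. Since $k+1\le\rho/16$ and $k>\rho/32-2$, this implies the stated bound. By averaging, some fixed sequence attains it. □

### 6.3 Proof of Lemma 1

For $j>0$, let $\varepsilon_j=\mathbb P(d_1\ge j_0+j)$ and $c_j=1-u$. For $j<0$, let $\varepsilon_j=\mathbb P(d_1\le j_0+j)$ and $c_j=u$. Put $\varepsilon_0=1$.

Call item $r\ne t$ *typical for $t$* if $r<t$ and $a_r<\tau_t$, or if $r>t$ and $a_r>\tau_t$. This fails with probability $\varepsilon_{t-r}$. For $j\ne0$, the definitions give
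$$|m_j|\ge c_j-\varepsilon_j>0,\qquad\mathbb E\,\bar\varphi(d_1-j_0-j)^2\le c_j^2+4\varepsilon_j.$$
Let $\kappa_j=(c_j^2+4\varepsilon_j)/(c_j-\varepsilon_j)^2$. These numbers are at least $1$, and they are nonincreasing in $|j|$ on each side of zero. Peers differ by multiples of $M$, so independence gives
$$\mathbb EW_t^2\le\frac4{p(j_0)^2}\prod_{j\in M\mathbb Z\setminus\{0\}}\kappa_j\le\frac4{p(j_0)^2}\Big(\prod_{j\ne0}\kappa_j\Big)^{1/M}.\tag{6}$$

Let $J=\{i:1/8\le F(i)\le7/8\}$. Chebyshev's inequality gives $|J|\le1+6\sigma$. If $u$ is uniform on $[1/4,3/4]$, each $\log(1/|u-F(i)|)$ is nonnegative and has mean at most $1+\log4<3$. By Markov's inequality and a union bound, some $u$ satisfies both
$$\sum_{i\in J}\log\frac1{|u-F(i)|}\le6|J|\qquad\text{and}\qquad|u-F(i)|\ge\frac1{16(1+|J|)}\quad(i\in J).$$
Indeed, these conditions fail with probability at most $1/2$ and $1/4$, respectively. Fix such a $u$. For $i\notin J$ we have $|u-F(i)|\ge1/8$. Hence $u$ is not a value of $F$, and $p(j_0)\ge F(j_0)-u\ge c/(1+\sigma)$.

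Map $j>0$ to $i=j_0+j-1$, and $j<0$ to $i=j_0+j$. This map is injective, and $c_j-\varepsilon_j=|u-F(i)|$.

- If $i\in J$, then $\kappa_j\le4/(u-F(i))^2$.
- If $i\notin J$, then $\varepsilon_j=\min\{F(i),1-F(i)\}<1/8$, and $\kappa_j\le(1+64\varepsilon_j)/(1-4\varepsilon_j)^2\le e^{80\varepsilon_j}$.

Finally, $\sum_i\min\{F(i),1-F(i)\}\le\mathbb E|d_1-\lfloor\bar d\rfloor|\le1+\sigma$. Thus $\sum_{j\ne0}\log\kappa_j\le C(1+\sigma)$, and (6) proves the lemma. □

### 6.4 Proof of Theorem 2

**Tail estimates.** Both $\mathbb P(d_1\le j_0)$ and $\mathbb P(d_1\ge j_0)$ exceed $1/4$. Hence $|j_0-\bar d|\le2\sigma$ and $\mathbb E(d_1-j_0)^2\le5\sigma^2$. It follows that $\varepsilon_j\le\min\{1,5\sigma^2/j^2\}$ for $j\ne0$, and that $\sum_{j>0}j\varepsilon_j\le5\sigma^2$. With $e_i=\sum_{j>ib}\varepsilon_j$, we obtain
$$\sum_{j\in\mathbb Z}\varepsilon_j^{2/3}\le18(1+\sigma),\qquad\sum_{i\ge1}e_i\le\frac{5\sigma^2}b\le\frac1{128}.\tag{7}$$

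For $r\in I_t\setminus\{t\}$, let $\xi_{t,r}=\varphi(a_r-\tau_t)/m_{t-r}$. For fixed $t$, these variables are independent with mean one. If $t-r>b$, then $|m_{t-r}|\ge1/8$. Also, $\varphi(a_r-\tau_t)$ differs from $u-1$ with probability $\varepsilon_{t-r}$, and then by at most $1$. Thus
$$\mathbb E|\xi_{t,r}-1|\le16\varepsilon_{t-r},\qquad\operatorname{Var}\xi_{t,r}\le64\varepsilon_{t-r}\qquad(t-r>b).\tag{8}$$

**Conditional mean.** Let $\mathcal F_l$ be generated by the delays $d_r$ with $r\le(l-2)b$. Then $\bar w_l$ is $\mathcal F_l$-measurable. For $t\in B_k$ and $l\le k$, put
$$Z_t^l=\prod_{r\in I_t,\ r\le(l-2)b}\xi_{t,r}.$$
This is a mean-one martingale in $l$, and all its factors have $t-r>(k-l+1)b$. From (1) and $m_0=0$ we get $\mathbb E[A_{t,s}\mid\mathcal F_k]=Z_t^k\,\mathbb 1\{s=t\}$. Therefore
$$\mathbb E[\widehat G_k\mid\mathcal F_k]=\sum_{t\in B_k}Z_t^k\,\nabla\ell_t(\bar w_k).\tag{9}$$
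By (7) and (8), $\mathbb E(Z_t^k)^2\le e^{64e_1}\le2$. So (9) has second moment at most $2G^2b^2$.

**Conditional variance.** Resample a delay $d_r$ with $r>(k-2)b$. This leaves $\bar w_k$ unchanged. It also leaves $\widehat g_t(\bar w_k)$ unchanged if $r$ is typical for $t$ under both draws, which fails with probability at most $2\varepsilon_{t-r}$.

Since $1/4\le\bar\varphi\le2$, both values of $W_t$ are at most $8$ times its value under a third independent draw of $d_r$. That third value is independent of the first two draws. So the change in $\widehat g_t(\bar w_k)$ has $L_2$ norm at most $16GK\sqrt{2\varepsilon_{t-r}}$.

Apply Lemma 3 conditionally on $\mathcal F_k$, then Minkowski's inequality, and then Young's inequality $\|f*g\|_2\le\|f\|_{4/3}\|g\|_{4/3}$:
$$\begin{aligned}\mathbb E\big\|\widehat G_k-\mathbb E[\widehat G_k\mid\mathcal F_k]\big\|^2&\le256G^2K^2\sum_r\Big(\sum_{t\in B_k}\sqrt{\varepsilon_{t-r}}\Big)^2\\&\le256G^2K^2\big(18(1+\sigma)b\big)^{3/2}\le G^2b^2.\end{aligned}$$
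The last step uses the choice of $b$. Altogether, $\mathbb E\|\widehat G_k\|^2\le3G^2b^2$.

**Bias.** Let $w^*$ be the best comparator, which is deterministic, and put $\Lambda=G+LD$. The function $\Psi_t(w)=\langle\nabla\ell_t(w),w-w^*\rangle$ is $\Lambda$-Lipschitz and is at least $\ell_t(w)-\ell_t(w^*)$. For $t\in B_k$, telescoping and the martingale property give
$$\mathbb E[(Z_t^k-1)\Psi_t(\bar w_k)]=\sum_{l=4}^k\mathbb E\big[(Z_t^l-1)(\Psi_t(\bar w_l)-\Psi_t(\bar w_{l-1}))\big].\tag{10}$$
To bound the terms, we use
$$\|\bar w_l-\bar w_{l-1}\|\le\eta G\sum_{s\in B_{l-3}}W_s,\qquad|Z_t^l-1|\le\prod_r(1+|\xi_{t,r}-1|)-1,$$
where $r$ ranges over the factors of $Z_t^l$. Each $W_s$ is a product of functions of single delays, and each of these is at most $8$ times its mean. By independence and (8),
$$\mathbb E\big[W_s|Z_t^l-1|\big]\le\mathbb E[W_s]\,\big(e^{128e_{k-l+1}}-1\big)\le256K\,e_{k-l+1}.$$
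By (7), the absolute value of (10) is at most $1280\,\eta\Lambda GK\sigma^2\le\eta\Lambda^2b$.

**Conclusion.** Combine this bias bound with (9), the second-moment bound and Lemma 4:
$$\mathbb E[R_T]\le GD\sqrt{bT}+\frac{D^2}{2\eta}+\frac{15}2\eta G^2bT+\eta\Lambda^2bT\le10\Lambda D\sqrt{bT}.$$
Since $j_0\le\bar d+2\sigma$, the definition of $K$ gives $b\le\bar d+C(1+\sigma)^7e^{C\sigma/M}$. □

### 6.5 Proof of Corollary 3

All the upper bounds follow from Theorem 2. For the lower bounds we estimate $\rho_q$, using $j^{j/2}\le j!$.

(a) The Poisson law $p_\mu$ satisfies $\Delta_1p_\mu(i)=p_\mu(i)(i/\mu-1)$, so $\|\Delta_1p_\mu\|_1\le\mu^{-1/2}$. Since $\Delta_1^jp_\mu=(\Delta_1p_{\mu/j})^{*j}$,
$$\|\Delta_1^jp_\mu\|_1\le(j/\mu)^{j/2}\le j!\,\mu^{-j/2}.$$
Thus $\rho_1\ge\sigma$. The operator $\Delta_M$ is a sum of $M$ translates of $\Delta_1$, so $\rho_M\ge\sigma/M$. Apply Theorem 1 with $q=M$.

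(b) Translation does not change $\rho_1$, so $\mathcal V_T\ge ce^{c\sigma}\sqrt T$. Let $d_0$ be the constant part of the delay. As in [19], take $x_t=1$ and repeat a fresh uniform label throughout each block of $d_0+1$ rounds. The learner's expected gain is zero, and Khintchine's inequality gives regret at least $c\sqrt{(d_0+1)T}$. Since $\bar d=d_0+\sigma^2$ and $\sigma^2\le Ce^{c\sigma}$, the two bounds imply the claim.

(c) Write $\nu$ as a mixture that gives weight $\beta>0$ to the uniform law on two adjacent integers. Among $i$ draws, the number $N$ taken from this component is $\mathrm{Bin}(i,\beta)$. The first difference of $\mathrm{Bin}(N,1/2)$ has $\ell_1$ norm at most $2/\sqrt{N+1}$. Since $\mathbb E[1/(N+1)]\le1/(\beta i)$, we get $\|\Delta_1\nu^{*i}\|_1\le2/\sqrt{\beta i}$.

For $j\le h$, split the $h$ draws into $j$ sets of size at least $h/(2j)$. This gives $\|\Delta_1^j\nu^{*h}\|_1\le(8j/(\beta h))^{j/2}$. For $j>h$, the same inequality follows from the trivial bound $2^j$. Hence $\rho_1\ge\sqrt{\beta h/8}$, and Theorem 1 applies. □

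### 6.6 Proof of Theorem 4

**The weights are unbiased.** Averaged over the delays, the second fraction in (2) equals $p(\tau-s)/(1+\bar f(s))$. If $p(\tau-s)>0$, then $|s-t|<n$, and every possible arrival time $a$ of item $s$ satisfies $|a-\tau|<n$. In that case
$$\bar f(s)=\vartheta\sum_iz_i\,\widehat p(\omega_i)\,e^{\mathrm i\omega_i(s-t)}.$$
Averaging over the $z_i$ extracts the coefficient of $z_1\cdots z_l$ in the geometric series for $1/(1+\bar f(s))$. This coefficient is $(-\vartheta)^l\,l!\,e^{\mathrm i\omega(s-t)}\prod_i\widehat p(\omega_i)$. Therefore
$$\mathbb EA_{t,s}=\frac{p(\tau-s)}{p(j_1)}\,\mathbb E\cos(\omega(s-t))=\mathbb 1\{s=t\}.$$

**Regret.** Only items with $\tau-2n<r<\tau+n$ affect (2), and $|f|\le1/(4n)$. So the second fraction has modulus at most $e^2$. We have $p(j_1)\ge1/n$ and $\vartheta^{-l}/l!\le(4en)^l\le n^{4l}$, so the first fraction has modulus at most $ne^{8\Gamma}$. At most $n$ items arrive at time $\tau$. Hence
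$$\sum_s|A_{t,s}|\le e^2n^2e^{8\Gamma}\le e^{12\Gamma}.$$
With $b=2n$, the weights of block $k$ depend only on fresh randomness and on delays $d_r$ with $r>(k-2)b$. They are thus independent of $\bar w_k$, and $\widehat G_k$ is conditionally unbiased. Lemma 4 with $\eta=D/(Ge^{12\Gamma}\sqrt{bT})$ gives
$$\mathbb E[R_T]\le4GDe^{12\Gamma}\sqrt{2nT}\le6GDe^{13\Gamma}\sqrt T.$$

**Large $\Gamma$ forces Fourier decay.** Put $\lambda=\log n$. Since $\rho^*\ge1/2$, we may assume $\Gamma\ge4000\lambda^3$. The function $\gamma$ is even, subadditive and upper semicontinuous. Integrals over the circle below use normalized Lebesgue measure.

Let $\beta=250\lambda^2/\Gamma\le1$, and consider the probability density $\psi=e^{-\beta\gamma}/Z$. On $|\omega|\le1/n$ we have $\gamma\le2\lambda$. Hence $Z\ge n^{-5}$ and $\int\psi^2\le n^5$. From $\int\psi\log\psi\ge0$ we get $\int\gamma\psi\le5\lambda/\beta$.

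Suppose that $|\widehat\psi(q)|\le1/2$ for every integer $q\ne0$. Take $h=\lceil3+5\log_2n\rceil\le12\lambda$. By Parseval's identity, $|\psi^{*h}-1|\le2^{2-h}n^5\le1/2$. Averaging $\gamma(\omega)\le\gamma(\omega')+\gamma(\omega-\omega')$ over $\omega'$, and then using subadditivity again, gives
$$\Gamma\le2\int\gamma\le4\int\gamma\,\psi^{*h}\le4h\int\gamma\psi\le\frac{240\lambda^2}\beta<\Gamma.$$
This is a contradiction, so some $q\ge1$ has $|\widehat\psi(q)|>1/2$.

Translation by $\omega$ changes $\log\psi$ by at most $\beta\gamma(\omega)$. Therefore
$$\tfrac12|1-e^{\mathrm iq\omega}|\le\int|\psi(\cdot+\omega)-\psi|\le2\beta\gamma(\omega)\le2\beta\log\frac n{|\widehat p(\omega)|}.$$
With $R=1/(4\beta)=\Gamma/(1000\lambda^2)$, this says that
$$|\widehat p(\omega)|\le n\exp\big(-R\,|1-e^{\mathrm iq\omega}|\big)\quad\text{for all }\omega.\tag{11}$$

**Fourier decay forces smoothness.** Put $\Omega=4\lambda/R\le1$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\check\chi(x)=\frac1{2\pi}\int_{\mathbb R}\chi(\xi)e^{-\mathrm i\xi x}d\xi$. Define a sequence $V$, supported on $q\mathbb Z$, by $V(qi)=\Omega\check\chi(\Omega i)$.

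Then $\widehat V(\omega)=\chi(\alpha/\Omega)$, where $\alpha\in[-\pi,\pi]$ is congruent to $q\omega$. In particular, $\widehat V(\omega)=1$ whenever $|1-e^{\mathrm iq\omega}|\le\Omega$. Also $\|\Delta_qV\|_1\le\Omega\int_{\mathbb R}|\check\chi'|\le C\Omega$.

Write $\Delta_q^jp=(\Delta_qV)^{*j}*p+r_j$. The remainder has Fourier transform $(e^{\mathrm iq\omega}-1)^j(1-\widehat V^j)\widehat p$. By (11),
$$\|r_j\|_\infty\le\sup_{z\ge\Omega}nz^je^{-Rz}\le ne^{-R\Omega/2}\,j!\,(2/R)^j=\frac{j!}n(2/R)^j.$$
The support of $\Delta_q^jp$ has at most $(j+1)n\le2^jn$ points. Summing over it,
$$\|\Delta_q^jp\|_1\le(C\Omega)^j+j!\,(4/R)^j\le j!\,(C\lambda/R)^j.$$
Thus $\rho_q(p)\ge cR/\lambda\ge c\Gamma/\lambda^3$, as claimed.

For $q\ge n$ we have $\rho_q(p)=1/2$, so the supremum defining $\rho^*(p)$ is attained. Theorem 1 then gives the lower bound on $\mathcal V_T(p,1)$.

**Uniform delays.** If $p$ is uniform on $m\le n$ consecutive integers, then $|\widehat p(\omega)|\ge|\sin(m\omega/2)|/n$. This is at least $1/(2n)$ on a set of normalized measure $2/3$. Every point of the circle is a sum of two points of such a set, so $\Gamma\le2\log(2n^2)$. □

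## 7 CONCLUSION

The polynomial dependence on the mean delay in learning with asynchronous labels relies on knowing which halves belong together. Without that knowledge, regret of order $\sqrt T$ remains attainable against oblivious data, for every known delay law of finite variance. The leading constant, however, can be exponential in the standard deviation of the delay, and for Poisson and multi-hop delays this is unavoidable.

We have not optimized the constants in the exponents, and a factor $\log^3n$ remains between them for general bounded laws. Our upper bounds do not cover unknown delay laws or data chosen in response to past arrivals.

## REFERENCES

[1] Z. Bai and T. Hsing. 2005. The broken sample problem. *Probability Theory and Related Fields* 131.

[2] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[3] N. Cesa-Bianchi, C. Gentile, and Y. Mansour. 2018. Nonstochastic bandits with composite anonymous feedback. In *COLT*.

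[4] C. de Boor. 2005. Divided differences. *Surveys in Approximation Theory* 1.

[5] M. H. DeGroot and P. K. Goel. 1980. Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics* 8.

[6] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. 2012. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research* 13.

[7] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. 2012. Ergodic mirror descent. *SIAM Journal on Optimization* 22.

[8] J. Fan. 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

[9] Y. Han and J. Niles-Weed. 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

[10] P. Joulani, A. György, and C. Szepesvári. 2013. Online learning under delayed feedback. In *ICML*.

[11] P. Lahiri and M. D. Larsen. 2005. Regression analysis with linked data. *Journal of the American Statistical Association* 100.

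[12] O. Lepski, A. Nemirovski, and V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

[13] A. Pananjady, M. J. Wainwright, and T. A. Courtade. 2018. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Transactions on Information Theory* 64.

[14] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. 2018. Bandits with delayed, aggregated anonymous feedback. In *ICML*.

[15] Y.-Y. Qian, Z.-Y. Zhang, P. Zhao, and Z.-H. Zhou. 2024. Learning with asynchronous labels. *ACM Transactions on Knowledge Discovery from Data*.

[16] K. Quanrud and D. Khashabi. 2015. Online learning with adversarial delays. In *NeurIPS*.

[17] A. Ryabchenko, I. Attias, and D. M. Roy. 2026. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

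[18] T. Tao and V. Vu. 2006. *Additive Combinatorics*. Cambridge University Press.

[19] M. J. Weinberger and E. Ordentlich. 2002. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48.
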